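# Optimal Convergence of Accelerated SGD under Strong Growth (and an Accelerated Line Search)

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani, Bach and Schmidt showed that under a strong growth condition with constant $\rho$, stochastic gradient descent (SGD) with Nesterov acceleration needs $O(\rho\sqrt\kappa\log(1/\epsilon))$ iterations on problems with condition number $\kappa$. This guarantee can be worse than that of plain SGD. We determine the optimal dependence on $\rho$. For smooth convex losses, the same algorithm with different parameters needs only $O(\sqrt{\rho\kappa}\log(1/\epsilon))$ iterations, and has rate $O(\rho/k^2)$ without strong convexity. It uses one gradient per sample and a constant step-size that does not depend on $\rho$. For losses that are only mean-square smooth, the complexity is $O(\rho^{3/4}\sqrt\kappa\log(1/\epsilon))$. These are the rates of the optimal variance-reduced methods with the number of examples replaced by $\rho$, and we give matching lower bounds. The upper bounds follow from a new *proximal growth condition*. Finally, we give an accelerated method with a stochastic line search that attains the $\sqrt{\rho\kappa}$ rate up to logarithmic factors without knowing any problem constant.

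## 1 Introduction

An over-parameterized model can minimize the loss on every training example at once. The noise in its stochastic gradients then vanishes at the solution, and SGD converges with a constant step-size [1, 2]. If the losses are convex and $L$-smooth and their mean is $\mu$ strongly-convex, SGD needs $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$. Interpolation alone does not allow anything faster [3].

Vaswani, Bach and Schmidt [4] proved that acceleration becomes possible under the *strong growth condition* (SGC). This condition bounds the second moment of the stochastic gradient by $\rho$ times the squared norm of the full gradient. Their work left two problems. First, their complexity $\rho\sqrt\kappa$ improves on SGD only when $\rho<\sqrt\kappa$, whereas $\rho$ can be as large as $\kappa$. This weakness was emphasized by Liu and Belkin [5]. Second, their method must be given $\rho$, $L$ and $\mu$, and they asked for a line search.

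Later analyses under the SGC [6, 7, 8] kept the linear dependence on $\rho$. Mishkin, Pilanci and Schmidt [9] announced a dependence on $\sqrt\rho$, but subsequently reported an error in their argument. Other accelerated rates rely on special structure, such as quadratic losses [5, 10, 11] or generalized linear models [12]. For a sum of $n$ functions, variance reduction gives the complexity $n+\sqrt{n\kappa}$ for convex losses [13, 14] and $n+n^{3/4}\sqrt\kappa$ for non-convex losses with a convex mean [15, 16]. Those methods need full gradients or a table of past gradients.

We address both problems. The table lists complexities without the factor $\log(1/\epsilon)$. In each row, $\kappa$ is computed from the smoothness constant of that row.

| Smoothness assumption | SGD or [4] | This paper (tight) |
|---|---|---|
| Each loss is convex and smooth | $\min\{\kappa,\rho\sqrt\kappa\}$ | $\sqrt{\rho\kappa}$ |
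| The losses are mean-square smooth | $\min\{\kappa^2,\rho\sqrt\kappa\}$ | $\rho^{3/4}\sqrt\kappa$ |
| Only the mean is smooth | $\rho\sqrt\kappa$ | $\rho\sqrt\kappa$ |

The $\sqrt\rho$ dependence sought in [9] is therefore true for smooth convex losses and false under the two weaker assumptions.

The main obstacle is that a stochastic step longer than about $1/(\rho L)$ can increase the expected objective. We measure progress instead by the Moreau envelope of the objective, evaluated at an auxiliary point that trails the iterates. The algorithm computes neither of these. Davis and Drusvyatskiy [17] used the envelope as a potential for non-accelerated SGD. It also underlies accelerated proximal-point schemes [18, 19], which solve a subproblem in an inner loop. Our analysis needs no inner loop.

Section 3 states the rates, and Section 4 derives them from the proximal growth condition. Section 5 gives lower bounds, Section 6 the line search, and Section 7 a consequence for the perceptron.

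## 2 Background

We minimize a convex differentiable function $f$ on $\mathbb R^d$ or $\ell_2$. It has a minimizer $w^*$, and we write $f^*=f(w^*)$ and $R=\|w_0-w^*\|$. Each iteration draws an independent sample $z$ and observes a gradient $\nabla f(w,z)$ with mean $\nabla f(w)$. The SGC with constant $\rho\ge1$ states that for all $w$,
$$\mathbb E_z\|\nabla f(w,z)\|^2\le\rho\|\nabla f(w)\|^2 .$$

We index the three smoothness assumptions by $s\in\{0,\frac12,1\}$.

- $(\mathrm S_0)$: $f=\mathbb E_zf(\cdot,z)$, and each loss $f(\cdot,z)$ is convex and $L$-smooth.
- $(\mathrm S_{1/2})$: $\mathbb E_z\|\nabla f(w,z)-\nabla f(v,z)\|^2\le L^2\|w-v\|^2$ for all $w,v$.
- $(\mathrm S_1)$: $f$ is $L$-smooth.

Each assumption implies the next, possibly with a smaller $L$, and one may use whichever gives the best bound.

For $\lambda>0$, the *Moreau envelope* of $f$ is
$$f_\lambda(w)=\min_p\Big\{f(p)+\frac1{2\lambda}\|w-p\|^2\Big\}.$$
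The minimizer $p$ is the *proximal point* of $w$. It is standard that $f_\lambda$ is convex and $1/\lambda$-smooth, and that
$$\nabla f_\lambda(w)=\frac{w-p}\lambda=\nabla f(p),\qquad f^*\le f(p)\le f_\lambda(w)\le f(w).$$

## 3 SGD with Nesterov acceleration under the SGC

We study the algorithm of [4]. It starts from $v_0=w_0$, and for $k\ge1$ computes
$$\begin{aligned}
\zeta_k&=\alpha_kv_{k-1}+(1-\alpha_k)w_{k-1},\qquad g_k=\nabla f(\zeta_k,z_k),\\
w_k&=\zeta_k-\eta g_k,\\
v_k&=\beta v_{k-1}+(1-\beta)\zeta_k-\gamma_kg_k .
\end{aligned}\tag{1}$$
We set the parameters from the step-size $\eta$ and a scale $\lambda$. In the strongly-convex case they are constant:
$$\gamma=\frac\eta2\Big(1+\sqrt{1+\frac1{2\lambda\mu}}\Big),\qquad\beta=1-\gamma\mu,\qquad\frac\alpha{1-\alpha}=\frac{\eta^2}{2\lambda(2\gamma-\eta)}.\tag{2}$$
In the convex case we put $m=16\lambda/\eta$ and use
$$\gamma_k=\eta\Big(1+\frac km\Big),\qquad\beta=1,\qquad\frac{\alpha_k}{1-\alpha_k}=\frac{9m+8k}{(m+k-1)(m+2k-2)}.\tag{3}$$
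The output is then the average $\bar\zeta_k=\sum_{j=1}^k\gamma_j\zeta_j/\sum_{j=1}^k\gamma_j$. The next two theorems are proved in Appendix B.3.

**Theorem 1 (Strongly convex).** *Assume $(\mathrm S_s)$, $\mu$ strong-convexity and the SGC. With $\eta=1/(8\rho^sL)$, $\lambda=8\rho\eta$ and the parameters (2),*
$$\mathbb E\|v_k-w^*\|^2\le\Big(1-\frac1{23\sqrt{\rho^{1+s}\kappa}}\Big)^k\Big[R^2+\frac{f(w_0)-f^*}\mu\Big].$$

**Theorem 2 (Convex).** *Assume $(\mathrm S_s)$ and the SGC. With $\eta=1/(8\rho^sL)$, $\lambda=8\rho\eta$ and the parameters (3),*
$$\mathbb Ef(\bar\zeta_k)-f^*\le\frac{8\rho^sLR^2}{k+k^2/(256\rho)}.$$

For $s=0$, the step-size is $1/(8L)$ and $\rho$ enters only through the momentum. Up to constants, these bounds are never worse than those of SGD. Theorem 2 follows the rate $LR^2/k$ for about $\rho$ iterations and then switches to $\rho LR^2/k^2$. In Theorem 1 we can always take $\rho\le\kappa$, since interpolation gives
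$$\mathbb E_z\|\nabla f(w,z)\|^2\le2L(f(w)-f^*)\le\kappa\|\nabla f(w)\|^2.$$

The gain over both earlier bounds can be polynomial, even when [4] is credited with the smoothness constant of $f$. Suppose that example $i$ is drawn with probability $p_i$ and acts on its own block of parameters, as in an embedding table. Let every block have the same smoothness and strong-convexity constants, with ratio $\kappa_0$, and let $\max_ip_i=1/2$. Then $\rho=1/\min_ip_i$. The bound for SGD is of order $\rho\kappa_0$ and that of [4] is of order $\rho^{3/2}\sqrt{\kappa_0}$. Theorem 1 gives $\rho\sqrt{\kappa_0}$.

Appendix A treats the SGC with an additive error.

## 4 Proximal growth condition

We say that the *proximal growth condition* (PGC) holds with constants $(\eta,\lambda,\sigma)$ if for all $w$,
$$\eta\,\mathbb E_z\|\nabla f(w,z)\|^2\le f(w)-f_\lambda(w)+\eta\sigma^2 .\tag{4}$$
It compares the noise with the progress of one exact proximal step. As $\lambda\to0$, the gap $f-f_\lambda$ behaves like $\frac\lambda2\|\nabla f\|^2$, the quantity in the SGC. As $\lambda\to\infty$, it tends to $f-f^*$, the quantity in the weak growth condition of [4]. Our improvement comes from the scales in between.

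### 4.1 Relation between the PGC and the SGC

**Proposition 1.** *Assume $(\mathrm S_s)$ and that $\mathbb E_z\|\nabla f(w,z)\|^2\le\rho\|\nabla f(w)\|^2+\sigma_0^2$ for all $w$. Then for every $\eta\le1/(8\rho^sL)$, the PGC holds with $\lambda=8\rho\eta$ and $\sigma^2=2\sigma_0^2$.*

The proof, in Appendix B.1, compares $w$ with its proximal point. For $s<1$ it applies the SGC there, where the gradient is smaller.

### 4.2 Acceleration under the PGC

The PGC is enough for acceleration, with no further smoothness assumption.

**Theorem 3.** *Suppose the PGC holds.*

*(a) If $f$ is $\mu$ strongly-convex and $\eta\le\min\{\lambda,1/(2\mu)\}$, the parameters (2) give*
$$\mathbb E\|v_k-w^*\|^2\le(1-\gamma\mu)^k\Big[R^2+\frac{f(w_0)-f^*}\mu\Big]+\frac{2\gamma\sigma^2}\mu .$$

*(b) If $f$ is convex, the parameters (3) give*
$$\mathbb Ef(\bar\zeta_k)-f^*\le\frac{R^2+2\sigma^2\sum_{j=1}^k\gamma_j^2}{\sum_{j=1}^k\gamma_j}.$$

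These have the form of the classical bounds for SGD, with the long step $\gamma_k$ in place of the step-size $\eta$.

## 5 Lower bounds

Consider a finite sum $f=\frac1n\sum_if_i$ and let $w_0=0$. A *span method* repeatedly selects an index $i$ and a point in the span of the gradients seen so far, and evaluates $\nabla f_i$ there. Its output lies in the same span. The choices may be adaptive and random, so this class contains (1) and the usual variance-reduced methods.

**Theorem 4.** *Let $\rho$ be a positive integer and $s\in\{0,\frac12,1\}$. In each case below, there is a finite sum satisfying $(\mathrm S_s)$ and the SGC on which the output $w$ of every span method with $k$ gradient evaluations obeys the stated bound.*

*(a) If $\kappa\ge4\rho^{1-s}$, then $f$ is $\mu$ strongly-convex and $\|w-w^*\|^2\ge\exp\big(-8k/\sqrt{\rho^{1+s}\kappa}\big)R^2$.*

*(b) If $k\ge\rho$, then $f$ is convex and $f(w)-f^*\ge\rho^{1+s}LR^2/(192k^2)$.*

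For $s=0$ and $k<\rho$, applying (b) with $k$ in place of $\rho$ gives $LR^2/(192k)$. Theorem 2 is thus tight for every $k$ when $s=0$. The instance, given in Appendix B.4, is the block construction known from finite-sum lower bounds [14, 16]. We only observe that it satisfies the SGC.

The span assumption is not needed if each sample supplies a single gradient. Let $f(\cdot,z)$ equal $\rho f$ with probability $1/\rho$ and zero otherwise, where $f$ is $L_f$-smooth. Then the SGC holds, and $(\mathrm S_s)$ holds with $L=\rho^{1-s}L_f$. A method with $k$ iterations can be simulated with $k/\rho$ exact gradients on average. Improving the order of the rate in Theorem 1 would therefore give a randomized method that beats $\sqrt{L_f/\mu}\log(1/\epsilon)$. This is impossible already for least squares; see [20].

## 6 An accelerated line search

We now assume $(\mathrm S_0)$, with non-negative losses and $f^*=0$. An over-parameterized model usually has many minimizers, so we replace strong convexity by *quadratic growth*:
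$$f(w)\ge\frac\mu2\,d(w)^2,$$
where $d(w)$ is the distance from $w$ to the set of minimizers.

The method stores a point $u$, initially $w_0$, and a trial step $\bar\eta$, initially $\bar\eta_0$. A **run with parameters $(m,n)$** proceeds as follows.

1. Starting from $u$, perform $n$ iterations of (1) with the parameters (3) and $\eta=\bar\eta/4$.
2. In each iteration, test the Armijo condition
$$f(\zeta_k-\bar\eta g_k,z_k)\le f(\zeta_k,z_k)-\tfrac{\bar\eta}2\|g_k\|^2.$$
If it fails, halve $\bar\eta$ and end the run with $u$ unchanged.
3. If every test passes, replace $u$ by $(u+v_k)/2$, where $k\in\{0,\dots,n\}$ maximizes
$$\Gamma_k=\sum_{j=1}^k\gamma_j\big[f(\zeta_j,z_j)+\langle g_j,u-\zeta_j\rangle\big]-\tfrac14\|u-v_k\|^2 .$$

The method works in phases $P=1,2,\dots$. In phase $P$, for every pair $0\le i\le j\le P$, it performs $2^{P-j}$ consecutive runs with parameters $(2^i,2^j)$. Each iteration uses one stochastic gradient and two loss values, and only a constant number of vectors is stored.

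**Theorem 5.** *Under the assumptions above and the SGC, let $\bar\eta_0\ge1/L$ and $\epsilon\in(0,1)$, and set*
$$N=\sqrt{\rho\kappa}\,\big(1+\log(\bar\eta_0L)+\log(1/\epsilon)\big).$$
*The method reaches $\mathbb E\,d(u)^2\le\epsilon\,d(w_0)^2$ within $O(N\log^2(2N))$ iterations.*

If $\bar\eta_0<1/L$, the theorem applies with $1/\bar\eta_0$ in place of $L$. The method does not use $\rho$, $L$, $\mu$, $R$ or $\epsilon$.

The test is the stochastic Armijo condition of [21]. The logarithmic grid follows the restart schemes of [22], and step 3 is a Polyak-type step [23] on an aggregated linear model. The proof, in Appendix B.5, has two main ingredients. First, $\Gamma_k$ certifies a decrease in distance on every sample path, so a run with wrong parameters does no harm. Second, conditioning on successful tests biases the gradients. We avoid this bias by coupling each run with a virtual run that never stops.

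## 7 Implication for the perceptron

Consider the squared-hinge loss on $c$ equally likely unit vectors that are separable with margin $\tau$. Then $(\mathrm S_0)$ holds with $L=2$, we may take $R=1/\tau$ when $w_0=0$, and the SGC holds with $\rho=c/\tau^2$ [4, Lemma 1]. The loss bounds the probability of a mistake. By Theorem 2, the expected mistake probability of $\bar\zeta_k$ is
$$O\Big(\min\Big\{\frac1{\tau^2k},\ \frac c{\tau^4k^2}\Big\}\Big).$$
The accelerated bound in [4] is $O(c^2/(\tau^6k^2))$.

## 8 Conclusion

Under strong growth, constant step-size SGD with Nesterov acceleration has the optimal rate for each of the three smoothness assumptions. For smooth convex losses, the linear rate can nearly be attained without tuning.

The results have three limits. They require a convex objective. When $\rho$ is of order $\kappa$, as for least squares with Gaussian features, they only match SGD, and acceleration needs further structure as in [10]. We also do not know whether the logarithmic overhead in Theorem 5 is necessary.

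## A Incorporating additive error

**Corollary 1.** *Under the assumptions of Proposition 1, for every $k$ there is a step-size $\eta$ such that the parameters (3) with $m=128\rho$ give*
$$\mathbb Ef(\bar\zeta_k)-f^*\le\frac{8\rho^sLR^2}{k+k^2/(256\rho)}+\frac{6\sigma_0R}{\sqrt k}.$$

*Proof.* Let $T_1=\sum_{j=1}^k(1+j/m)$ and $T_2=\sum_{j=1}^k(1+j/m)^2$. Then $T_1\ge k+k^2/(2m)$ and $T_2\le(1+k/m)T_1\le2T_1^2/k$. By Proposition 1 and Theorem 3(b), the error is at most
$$\frac{R^2}{\eta T_1}+\frac{4\sigma_0^2\eta T_2}{T_1}.$$
The choice $\eta=\min\{1/(8\rho^sL),\,R/(2\sigma_0\sqrt{T_2})\}$ bounds this by $8\rho^sLR^2/T_1+4\sigma_0R\sqrt{T_2}/T_1$. ∎

## B Proofs

Throughout, we subtract a constant from $f$ so that $f^*=0$. In particular $f_\lambda\ge0$.

### B.1 Proof of Proposition 1

Let $p$ be the proximal point of $w$, and put
$$G=\|\nabla f(p)\|^2,\qquad D=f(w)-f(p)-\langle\nabla f(p),w-p\rangle\ge0.$$
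Since $w-p=\lambda\nabla f(p)$,
$$f(w)-f_\lambda(w)=D+\tfrac\lambda2G=D+4\rho\eta G.\tag{5}$$
Every convex $L$-smooth function $h$ satisfies [24, Theorem 2.1.5]
$$\|\nabla h(w)-\nabla h(p)\|^2\le2L\big[h(w)-h(p)-\langle\nabla h(p),w-p\rangle\big].\tag{6}$$
Write $M=\mathbb E_z\|\nabla f(w,z)\|^2$. The growth assumption at $p$ gives
$$M\le2\rho G+2\sigma_0^2+2\,\mathbb E_z\|\nabla f(w,z)-\nabla f(p,z)\|^2.$$

- For $s=0$, applying (6) to each loss bounds the last term by $4LD$.
- For $s=\frac12$, the last term is at most $2L^2\lambda^2G\le2\rho G$, because $\lambda\le\sqrt\rho/L$.
- For $s=1$, we use instead the growth assumption at $w$ and apply (6) to $f$. This gives $M\le2\rho G+4\rho LD+\sigma_0^2$.

In each case $\eta M\le D+4\rho\eta G+2\eta\sigma_0^2$. By (5), this is the PGC. ∎

### B.2 One iteration

Fix $\eta$ and $\lambda$, and let $\delta=\eta/(2\lambda)$. We call a random vector $g$ and an affine function $\ell$ an *admissible pair at $\zeta$* if
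$$\nabla\ell=\mathbb Eg,\qquad\ell\le f,\qquad\ell(\zeta)\ge f_\lambda(\zeta),\qquad\eta\,\mathbb E\|g\|^2\le\ell(\zeta)-f_\lambda(\zeta)+\eta\sigma^2 .$$
Under the PGC, the stochastic gradient at $\zeta$ and the tangent of $f$ at $\zeta$ form an admissible pair. Appendix B.5 uses a different pair.

The first lemma describes how a gradient taken at $\zeta$ changes the envelope at any other point.

**Lemma 1.** *For an admissible pair and every point $y$,*
$$\mathbb Ef_\lambda\big(y-\tfrac\eta2g\big)\le(1+\delta)f_\lambda(y)-\delta\,\ell(y)+\tfrac{\delta\eta}4\mathbb E\|g\|^2 .$$

*Proof.* Let $p$ be the proximal point of $y$. Since $f_\lambda$ is $1/\lambda$-smooth, the left side is at most
$$f_\lambda(y)-\delta\langle y-p,\mathbb Eg\rangle+\tfrac{\delta\eta}4\mathbb E\|g\|^2.$$
The inner product equals $\ell(y)-\ell(p)$, and $\ell(p)\le f(p)\le f_\lambda(y)$. ∎

For $\gamma\ge\eta$, define
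$$A(\gamma)=\frac{4\lambda\gamma(\gamma-\eta)}{\eta^2},\qquad S(\gamma)=\gamma+\delta A(\gamma)=\frac{\gamma(2\gamma-\eta)}\eta .$$

**Lemma 2.** *Let $\gamma>\eta$, $A=A(\gamma)$ and $S=S(\gamma)$. Let $A^-\ge0$ satisfy $0\le A-A^-\le\gamma/2$. Let $(g,\ell)$ be admissible at $\zeta$, and suppose that the points $x,y$ satisfy*
$$(1+\delta)\gamma(x-\zeta)+\delta A^-(y-\zeta)=0.\tag{7}$$
*Define*
$$x^+=x-\gamma g,\qquad y^\circ=\zeta+\frac{A^-}{(1+\delta)A}(y-\zeta),\qquad y^+=y^\circ-\tfrac\eta2g.$$
*Then*
$$\gamma x^++\delta Ay^+=S(\zeta-\eta g),\tag{8}$$
$$A\,\mathbb Ef_\lambda(y^+)+\tfrac\gamma2\ell(\zeta)\le A^-f_\lambda(y)+\gamma\ell(x)-\tfrac{\gamma^2}2\mathbb E\|g\|^2+\gamma^2\sigma^2,\tag{9}$$
$$\mathbb E\Big[Af_\lambda(y^+)+\tfrac12\|x^+-w^*\|^2\Big]+\tfrac\gamma2\ell(\zeta)\le A^-f_\lambda(y)+\tfrac12\|x-w^*\|^2+\gamma\ell(w^*)+\gamma^2\sigma^2.\tag{10}$$

*Proof.* Condition (7) says that $\gamma x+\delta Ay^\circ=S\zeta$. We also have $\gamma^2+\delta A\eta/2=S\eta$. These two identities give (8).

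The point $y^\circ$ is a convex combination of $y$ and $\zeta$, and $(1+\delta)A-A^-\le S-\gamma/2$. Since $f_\lambda$ is convex and non-negative,
$$(1+\delta)Af_\lambda(y^\circ)\le A^-f_\lambda(y)+\big(S-\tfrac\gamma2\big)f_\lambda(\zeta).$$
Since $\ell$ is affine, $\delta A\,\ell(y^\circ)=S\ell(\zeta)-\gamma\ell(x)$. Apply Lemma 1 at $y^\circ$, multiply by $A$, and write $\Delta=\ell(\zeta)-f_\lambda(\zeta)\ge0$. We obtain
$$A\,\mathbb Ef_\lambda(y^+)\le A^-f_\lambda(y)-\tfrac\gamma2\ell(\zeta)-\big(S-\tfrac\gamma2\big)\Delta+\gamma\ell(x)+\tfrac{S\eta-\gamma^2}2\mathbb E\|g\|^2 .$$
Admissibility, together with $S\ge\gamma$ and $S\eta\le2\gamma^2$, gives
$$\tfrac{S\eta}2\mathbb E\|g\|^2\le\tfrac S2\Delta+\tfrac{S\eta}2\sigma^2\le\big(S-\tfrac\gamma2\big)\Delta+\gamma^2\sigma^2 .$$
This proves (9). To obtain (10), add the identity
$$\tfrac12\mathbb E\|x^+-w^*\|^2=\tfrac12\|x-w^*\|^2-\gamma\ell(x)+\gamma\ell(w^*)+\tfrac{\gamma^2}2\mathbb E\|g\|^2 .\qquad∎$$

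### B.3 Proofs of Theorems 1, 2 and 3

We apply Lemma 2 in iteration $k$, conditionally on the past. We take $\zeta=\zeta_k$, the tangent $\ell_k$ of $f$ at $\zeta_k$, and $x=\beta v_{k-1}+(1-\beta)\zeta_k$. Then $x^+=v_k$. The auxiliary points are defined by $y_0=w_0$, $y=y_{k-1}$ and $y_k=y^+$.

**Strongly-convex case.** The value of $\gamma$ in (2) satisfies $\gamma(\gamma-\eta)=\eta^2/(8\lambda\mu)$, so $A=1/(2\mu)$. Moreover,
$$\gamma\mu\le\eta\mu+\sqrt{\eta^2\mu/(8\lambda)}\le\tfrac34,$$
so $\beta\in(0,1)$. Take $A^-=\beta A$, for which $A-A^-=\gamma/2$.

We show by induction that (7) holds and that $\gamma v_k+\delta Ay_k=Sw_k$. The identity is true for $k=0$. Given it at $k-1$, the left side of (7) equals
$$\beta\big[\delta\gamma(v_{k-1}-\zeta_k)+S(w_{k-1}-\zeta_k)\big].$$
This vanishes because (2) states that $\alpha/(1-\alpha)=\delta\gamma/S$. Then (8) gives the identity at $k$.

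Convexity of the squared norm and strong convexity of $f$ give
$$\|x-w^*\|^2\le\beta\|v_{k-1}-w^*\|^2+\gamma\mu\|\zeta_k-w^*\|^2,\qquad\ell_k(w^*)\le-\tfrac\mu2\|\zeta_k-w^*\|^2.$$
Let $\Phi_k=Af_\lambda(y_k)+\frac12\|v_k-w^*\|^2$. Since $\ell_k(\zeta_k)\ge0$, inequality (10) yields
$$\mathbb E\Phi_k\le\beta\,\mathbb E\Phi_{k-1}+\gamma^2\sigma^2.$$
Theorem 3(a) follows by unrolling this recursion and using $2\Phi_0\le R^2+f(w_0)/\mu$.

**Convex case.** Here $\delta=8/m$. Put $\gamma_0=\eta$, $A_k=A(\gamma_k)=k\gamma_k/4$ and $S_k=S(\gamma_k)$. We may take $A^-=A_{k-1}$, because
$$0\le A_k-A_{k-1}=\tfrac14\Big(\gamma_k+\frac{(k-1)\eta}m\Big)\le\frac{\gamma_k}2 .$$
The identity $\gamma_kv_k+\delta A_ky_k=S_kw_k$ is true for $k=0$. Given it at $k-1$, the left side of (7) equals
$$\big((1+\delta)\gamma_k-\gamma_{k-1}\big)(v_{k-1}-\zeta_k)+S_{k-1}(w_{k-1}-\zeta_k).$$
The two coefficients are $\eta(9m+8k)/m^2$ and $\eta(m+k-1)(m+2k-2)/m^2$, so the expression vanishes by (3). Again (8) gives the identity at $k$.

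Now sum (10), using $A_0=0$ and $\ell_j(w^*)\le0$:
$$\sum_{j=1}^k\gamma_j\,\mathbb E\ell_j(\zeta_j)\le R^2+2\sigma^2\sum_{j=1}^k\gamma_j^2 .\tag{11}$$
This argument is valid for any sequence of admissible pairs. For tangents we have $\ell_j(\zeta_j)=f(\zeta_j)$, and Jensen's inequality gives Theorem 3(b).

**Theorems 1 and 2.** By Proposition 1, the PGC holds with $\sigma=0$. In the strongly-convex case $\mu\le L$, so the step-size condition of Theorem 3(a) holds, and
$$\gamma\mu\ge\eta\sqrt{\frac\mu{8\lambda}}=\frac1{\sqrt{512\rho^{1+s}\kappa}}\ge\frac1{23\sqrt{\rho^{1+s}\kappa}} .$$
In the convex case $m=128\rho$, so $\sum_{j=1}^k\gamma_j\ge\eta\big(k+k^2/(256\rho)\big)$. ∎

### B.4 Proof of Theorem 4

Split $w$ into $\rho$ blocks $w^{(1)},\dots,w^{(\rho)}$. Let $f_i(w)=h(w^{(i)})$, where $h$ is convex and $\rho^sL$-smooth. The gradients of the $f_i$ are orthogonal, so the SGC holds with equality. The constants in $(\mathrm S_0)$, $(\mathrm S_{1/2})$ and $(\mathrm S_1)$ are at most $\rho^sL$, $\rho^{s-1/2}L$ and $\rho^{s-1}L$ respectively. Hence $(\mathrm S_s)$ holds with constant $L$.

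We take $h$ to be one of Nesterov's tridiagonal quadratics [24, Sections 2.1.2 and 2.1.4], with minimizer $x^*$. If $x$ is supported on the first $t$ coordinates, then $\nabla h(x)$ is supported on the first $t+1$. So if index $i$ is selected $k_i$ times, block $i$ of the output is supported on its first $k_i$ coordinates. Note that $R^2=\rho\|x^*\|^2$.

(a) Let $h$ be the $\rho\mu$ strongly-convex quadratic on $\ell_2$. Then $f$ is $\mu$ strongly-convex, and $h$ has condition number $Q=\rho^{s-1}\kappa\ge4$. Its minimizer is $x^*_j=q^j$ with $q=(\sqrt Q-1)/(\sqrt Q+1)$. By Jensen's inequality,
$$\|w-w^*\|^2\ge\sum_iq^{2k_i}\|x^*\|^2\ge q^{2k/\rho}R^2.$$
The claim follows from $\log(1/q)\le2/(\sqrt Q-1)\le4/\sqrt Q$.

(b) Let $T=\lfloor2k/\rho\rfloor$, and let $h$ be the convex quadratic in dimension $2T+1$. Every $x$ supported on the first $T$ coordinates satisfies
$$h(x)-h(x^*)\ge\frac{3\rho^sL\|x^*\|^2}{32(T+1)^2}.$$
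At least half of the blocks have $k_i\le T$, and $T+1\le3k/\rho$. Averaging over the blocks gives the claim. ∎

### B.5 Proof of Theorem 5

The Armijo test always passes when $\bar\eta\le1/L$. Hence $\bar\eta\ge1/(2L)$ throughout, and at most $J=\lceil\log_2(\bar\eta_0L)\rceil$ tests fail.

Convexity and quadratic growth give $f(w)\le\|\nabla f(w)\|\,d(w)\le\|\nabla f(w)\|\sqrt{2f(w)/\mu}$. Therefore
$$\mathbb E_z\|\nabla f(w,z)\|^2\le2Lf(w)\le4\kappa\|\nabla f(w)\|^2,$$
and we may assume $\rho\le4\kappa$.

Fix a run and condition on its starting state. Let $w^*$ be the minimizer closest to $u$, and let $R=d(u)$. The losses are non-negative with mean zero at $w^*$, so $f(w^*,z)=0$ almost surely.

**Step 1: no run increases the distance.** Let $\hat\ell_j$ be the tangent of $f(\cdot,z_j)$ at $\zeta_j$, and let $\Lambda_k=\sum_{j\le k}\gamma_j\hat\ell_j$. This affine function has slope $u-v_k$, and $\Lambda_k(w^*)\le0$. Hence $\langle u-v_k,u-w^*\rangle\ge\Lambda_k(u)$, and
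$$\Big\|\frac{u+v_k}2-w^*\Big\|^2\le R^2-\Lambda_k(u)+\tfrac14\|u-v_k\|^2=R^2-\Gamma_k .\tag{12}$$
Since $\Gamma_0=0$, the distance does not increase. This argument uses only that $\hat\ell_j$ is an affine minorant of $f(\cdot,z_j)$ with slope $g_j$.

Call a run *good* if $m$ is the power of two in $[128\rho,256\rho)$ and $n$ is the least power of two with $n^2\ge m^2+128m\kappa$. Denote this length by $n^*$. Then $m\le n^*=O(\sqrt{\rho\kappa})$. In Steps 2 and 3 the run is good, so $\lambda=m\eta/16\ge8\rho\eta$.

**Step 2: the virtual run.** We define a run that uses the same samples but never stops or changes $\bar\eta$. At a query point $\zeta$ with proximal point $p$, let $\hat\ell$ be the tangent of $f(\cdot,z)$ at $\zeta$ if the test passes, and at $p$ if it fails. The virtual run uses the slope $g$ of $\hat\ell$ in (1) and uses $\hat\ell$ in $\Lambda_k$. It satisfies (12), and it coincides with the real run when no test fails.

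We claim that $g$ and $\ell=\mathbb E\hat\ell$ form an admissible pair with $\sigma=0$. Clearly $\nabla\ell=\mathbb Eg$ and $\ell\le f$. Put
$$q=\nabla f(p,z),\qquad D_z=f(\zeta,z)-f(p,z)-\langle q,\zeta-p\rangle\ge0.$$
If the test passes, convexity of the loss gives
$$\tfrac{\bar\eta}2\|g\|^2\le f(\zeta,z)-f(\zeta-\bar\eta g,z)\le D_z+\bar\eta\langle q,g\rangle\le D_z+\tfrac{\bar\eta}4\|g\|^2+\bar\eta\|q\|^2.$$
If it fails, then $g=q$. In both cases $\eta\|g\|^2\le D_z\mathbf 1_{\rm pass}+4\eta\|q\|^2$. The SGC at $p$ gives
$$\eta\,\mathbb E\|g\|^2\le\mathbb E[D_z\mathbf 1_{\rm pass}]+\tfrac\lambda2\|\nabla f(p)\|^2.$$
Since $\hat\ell(\zeta)=f(p,z)+\langle q,\zeta-p\rangle+D_z\mathbf 1_{\rm pass}$, the right side equals $\ell(\zeta)-f_\lambda(\zeta)$. This proves the claim.

**Step 3: the virtual run contracts.** Expanding $\|u-v_k\|^2$ one iteration at a time gives
$$\Lambda_k(u)-\tfrac12\|u-v_k\|^2=\sum_{j=1}^k\Big[\gamma_j\hat\ell_j(v_{j-1})-\tfrac{\gamma_j^2}2\|g_j\|^2\Big].$$
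Summing (9) shows that the right side has non-negative expectation. Hence for every $k$,
$$\mathbb E\Gamma_k\ge\tfrac14\mathbb E\|u-v_k\|^2.\tag{13}$$

Next we show that some $v_k$ is far from $u$. Quadratic growth implies $f_\lambda(w)\ge d(w)^2/(2\lambda+2/\mu)$. Since $\eta\ge1/(8L)$,
$$\sum_{j=1}^n\gamma_j\ge\frac{\eta n^2}{2m}\ge\frac{\eta m}2+64\eta\kappa\ge8\lambda+\frac8\mu .$$
By (11), the bound $\ell_j(\zeta_j)\ge f_\lambda(\zeta_j)$ and convexity of $f_\lambda$, we get $\mathbb E\,d(\bar\zeta_n)^2\le R^2/4$. As $R\le\|u-\bar\zeta_n\|+d(\bar\zeta_n)$, Minkowski's inequality gives
$$\mathbb E\|u-\bar\zeta_n\|^2\ge R^2/4.$$

Each $w_k$ is a convex combination of $v_0,\dots,v_k$ with deterministic weights, and the weight of $v_k$ is $r_k=\eta/\gamma_k$. Indeed, if this holds at $k-1$, then $\zeta_k$ gives weight at least $r_{k-1}\ge r_k$ to $v_{k-1}$, and $w_k=\zeta_k+r_k(v_k-v_{k-1})$. So $\bar\zeta_n$ is also a deterministic convex combination of the $v_k$. By Jensen's inequality, some $k$ satisfies $\mathbb E\|u-v_k\|^2\ge R^2/4$.

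By (13), $\mathbb E\max_k\Gamma_k\ge R^2/16$. By (12), the virtual output $\tilde u$ satisfies
$$\mathbb E\,d(\tilde u)^2\le\tfrac{15}{16}R^2.$$

**Step 4: counting the runs.** Let $Z=32^{-F}d(u)^2$, where $F$ is the number of failed tests so far. By Step 1, no run increases $Z$. In a good run, either no test fails and the output is $\tilde u$, or $Z$ is divided by $32$. A good run therefore multiplies the expectation of $Z$ by at most $\frac{15}{16}+\frac1{32}=\frac{31}{32}$.

If $2^P\ge n^*$, phase $P$ contains $2^P/n^*$ good runs. Since $F\le J$, at the end of this phase
$$\mathbb E\,d(u)^2\le32^J\big(\tfrac{31}{32}\big)^{2^P/n^*}d(w_0)^2 .$$
This is at most $\epsilon\,d(w_0)^2$ for some $P$ with $2^P=O(N)$, and by Step 1 it remains so afterwards. The first $P$ phases take $O(P^22^P)=O(N\log^2(2N))$ iterations. ∎
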